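# The Nonparametric Price of Stochastic Policies in Wasserstein Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wasserstein policy learning, each outcome is a probability measure, and a policy is scored by a Lipschitz utility of the barycenter of the outcomes it induces. Huang, Leung, Wu and Zhang (2026) asked whether this carries a nonparametric price relative to scalar outcomes, and found none for deterministic policies and measures on the line. We show that a price appears for stochastic policies and measures in high dimension, and we find its worst-case exponent at root-$N$ policy complexity. We assume unconfoundedness, known propensities with overlap, and outcomes on $[0,1]^k$ of which a positive fraction have bounded densities. For every policy class with Rademacher complexity at most $\sqrt{V/N}$, $V\ge1$, and every $W_1$-Lipschitz utility, inverse-propensity-weighted barycenters give regret $\widetilde{\mathcal O}\big(\sqrt{V/N}+(V/N^2)^{1/5}\big)$ in every fixed dimension. Conversely, for lotteries over linear threshold rules, every learner has worst-case regret at least of order $N^{-2/5-\epsilon}$ once the outcome and context dimensions exceed constants depending on $\epsilon$. The same class has regret $\mathcal O(N^{-1/2})$ on the line. For $W_p$-Lipschitz utilities, the exponent $2/5$ becomes $2/(5p)$ in both bounds.

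**Keywords:** Causal inference, stochastic policies, Wasserstein barycenter, minimax regret

## 1 Introduction

For scalar outcomes, the regret of offline policy learning is controlled by the complexity of the policy class (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The reason is that welfare is linear in the policy, so its uniform estimation error is bounded by a Rademacher complexity. Allowing lotteries over a class of rules leaves this complexity unchanged.

Huang, Leung, Wu and Zhang (2026) study outcomes that are themselves distributions, such as the glucose profile of a patient. Their welfare criterion is a utility of the Wasserstein barycenter of these distributions. They raise the concern that a search over policies might exploit the flexibility of an infinite-dimensional outcome. They then prove that, for deterministic policies and measures on $\mathbb R$, the scalar rate survives. Multivariate outcomes and stochastic policies are among their open problems.

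Both extensions are natural. A patient may have many biomarkers, and when welfare is nonlinear a lottery can be better than every rule it mixes. Together they remove both supports of the existing analysis:

- **The geometry is nonlinear.** In dimension $k\ge2$, the barycenter is no longer an average of quantile curves. The influence of one unit depends on the treatments given to all the others.
- **The policy class is large.** A class of lotteries can have Rademacher complexity of order $N^{-1/2}$ and metric entropy of order nearly $\gamma^{-2}$ at scale $\gamma$. Counting labelings is no longer effective.

We show that their combination is costly. A lottery can switch the influence of many small subpopulations on and off, and thereby profit from differences between them that the data cannot resolve. We also show that this effect is limited, with an exponent that does not deteriorate with the dimension.

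**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the upper bounds and Section 5 the lower bound. Complete proofs are in the appendices.

**Contributions.** Assume unconfoundedness, known propensities with overlap, and outcomes on $[0,1]^k$ of which a positive fraction have bounded densities.

- We bound the uniform $W_1$ error of weighted barycenters over an arbitrary policy class by its Rademacher complexity plus a remainder, up to logarithmic factors. The remainder is $\widetilde{\mathcal O}(N^{-2/5})$ for classes of root-$N$ complexity, and can always be taken to be $\widetilde{\mathcal O}(N^{-1/3})$. No smoothness of transport maps is needed.
- We prove that the exponent $2/5$ cannot be improved uniformly over dimensions, by any learner. The lower bound holds for lotteries over linear threshold rules, a randomized binary treatment, and a fixed smooth monotone expected utility.
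- We show that the price comes from the interplay of the two extensions. For $W_1$-Lipschitz utilities, the regret is $\widetilde{\mathcal O}(N^{-1/2})$ if the threshold rules are deterministic, or if the outcomes lie on the line.

## 2 Related Works

**Policy learning in causal inference.** Regret analysis of treatment choice goes back to Manski (2004). Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain root-$N$ regret for VC classes, with linear threshold rules as a leading example. Swaminathan and Joachims (2015) treat stochastic policies. Wan, Li and Wu (2026) show that Lipschitz risk functionals of a scalar outcome add no statistical cost for deterministic classes of finite Natarajan dimension. In each case the estimated object, a mean or a distribution function, is linear in the policy.

**Causal inference with non-scalar outcomes.** Lin, Kong and Wang (2023) and Kurisu et al. (2024) define causal effects through Fréchet means. The closest work is Huang et al. (2026), whose objective we adopt. Their estimated object is a mean quantile curve, which is again linear in the policy.

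**Statistics of Wasserstein barycenters.** Barycenters were introduced by Agueh and Carlier (2011). Le Gouic et al. (2023) obtain parametric rates when the transport maps from the population barycenter are suitably bi-Lipschitz. Carlier, Delalande and Mérigot (2024) prove Hölder stability when a positive fraction of the measures are regular, and our Assumption 3 is a weaker version of theirs. When all measures are regular, they obtain the rate $N^{-1/30}$ in $W_2$ through strong convexity and algorithmic stability. These results concern one barycenter at a time.

**Techniques.** We use the stability argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). The curvature estimate in Lemma 9 is closely related to the stability of randomly tilted minimizers (Suggala and Netrapalli, 2020), and we do not claim it as a contribution. Our sparsification is in the spirit of Maurey's sampling method and of sample compression. The lower bound uses the representation of sinusoids by thresholds due to Barron (1993). The new ingredients are a chaining argument over sparsified dual solutions and the hard instance.

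## 3 Stochastic Policy Learning with Multivariate Distributional Outcomes

### 3.1 Notations and Assumptions

Let $\mathcal A$ be a finite action set, $\mathcal X$ a context space and $\Omega=[0,1]^k$. Write $\mathcal P(\Omega)$ for the probability measures on $\Omega$ and $W_p$ for the Euclidean $p$-Wasserstein distance. Each unit has potential outcomes $\mathcal Y[a]\in\mathcal P(\Omega)$. The data are $N\ge2$ independent copies of $(X,A,\mathcal Y)$.

**Assumption 1 (Consistency and unconfoundedness).** $\mathcal Y=\mathcal Y[A]$, and each $\mathcal Y[a]$ is independent of $A$ given $X$.

**Assumption 2 (Overlap).** The propensity $f_0(a|x)=\mathbb P(A=a\mid X=x)$ is known and at least $\underline f>0$.

Call a measure *regular* if it has a Lebesgue density bounded by $M$.

**Assumption 3 (Regular fraction).** There is $\alpha>0$ with $\mathbb P(\mathcal Y[a]\text{ is regular}\mid X)\ge\alpha$ almost surely, for every $a$.

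The other outcomes are arbitrary and may be discrete. We assume throughout that the suprema and selected optimizers below are measurable.

### 3.2 The Wasserstein Barycenter Objective

A stochastic policy $\pi$ gives action $a$ with probability $\pi(a|x)$, independently across units. Put $\ell_\rho(\mu)=\frac12W_2^2(\mu,\rho)$. The barycenter induced by $\pi$ is

$$\mu(\pi)=\arg\min_{\mu\in\mathcal P(\Omega)}\ \mathbb E\sum_{a}\pi(a|X)\,\ell_{\mathcal Y[a]}(\mu).$$

It exists by compactness. It is unique if $k=1$, and also under Assumption 3 by Lemma 9.

**Assumption 4 (Lipschitz utility).** For some $p\in[1,\infty)$ and all $\mu,\nu$, we have $|U(\mu)-U(\nu)|\le L_UW_p(\mu,\nu)$.

Huang et al. take $p=2$. Expected utilities $\int u\,d\mu$ with $u$ Lipschitz satisfy the assumption with $p=1$. The regret relative to a class $\Pi$ is

$$\mathcal R(\hat\pi)=\sup_{\pi\in\Pi}U(\mu(\pi))-U(\mu(\hat\pi)).$$

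### 3.3 Policy-class Complexity

**Definition 5.** With independent uniform signs $\epsilon_i$, let

$$\mathfrak R_N(\Pi)=\sup_{(x_i,a_i)_{i\le N}}\mathbb E\sup_{\pi\in\Pi}\Big|\frac1N\sum_{i=1}^N\epsilon_i\,\pi(a_i|x_i)\Big|,\qquad V=1+N\,\mathfrak R_N(\Pi)^2 .$$

Let $H_N(\gamma)$ be the supremum, over $(x_i,a_i)_{i\le2N}$, of the logarithm of the $\ell_\infty$ covering number at radius $\gamma$ of $\{(\pi(a_i|x_i))_{i\le2N}:\pi\in\Pi\}$.

Our main example has $\mathcal A=\{0,1\}$ and $\mathcal X=[0,1]^K$. Let $\Pi^{\rm det}_K$ consist of the rules $x\mapsto\mathbf 1\{\langle b,x\rangle\ge b_0\}$, and let $\Pi^{\rm lot}_K$ consist of their mixtures. The two classes have the same Rademacher complexity, which is $\mathcal O(\sqrt{K/N})$.

## 4 Main Results

**Identification.** Let $w_\pi=\pi(A|X)/f_0(A|X)$. Under Assumptions 1–2, the objective defining $\mu(\pi)$ equals $\mathbb E[w_\pi\ell_{\mathcal Y}(\mu)]$. With $\mathbb P_N$ the sample average, we therefore set

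$$\hat\mu(\pi)\in\arg\min_{\mu\in\mathcal P(\Omega)}\mathbb P_N[w_\pi\ell_{\mathcal Y}(\mu)],\qquad \hat\pi^{\rm IPW}\in\arg\max_{\pi\in\Pi}U(\hat\mu(\pi)).$$

An approximate maximizer may be used, in which case its optimization error is added to the regret.

### 4.1 Regret Upper Bound on the Line

In one dimension there is no price for any policy class.

**Proposition 6.** Let $k=1$ and suppose Assumptions 1–2 hold. For a constant $C$ depending only on $\underline f$,

$$\mathbb E\sup_{\pi\in\Pi}W_2(\hat\mu(\pi),\mu(\pi))\le C\sqrt{V/N}.$$

If Assumption 4 holds with $p\le2$, then $\mathbb E\,\mathcal R(\hat\pi^{\rm IPW})\le2CL_U\sqrt{V/N}$.

The proof, in Appendix B, is a contraction argument for quantile curves.

### 4.2 Regret Upper Bound in Every Dimension

**Theorem 7.** Suppose Assumptions 1–3 hold, and put $\mathcal E_N=\mathbb E\sup_{\pi\in\Pi}W_1(\hat\mu(\pi),\mu(\pi))$. There is $C=C(k,M,\alpha,\underline f)$ such that, for every class $\Pi$ and every $0<\gamma\le\alpha\underline f/8$,

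$$\mathcal E_N\le C\log N\left\{\mathfrak R_N(\Pi)+\sqrt{\frac{H_N(\gamma)+\log N}{N}}+\Big(\frac{\gamma^2}{N}\Big)^{1/3}\right\}.\tag{1}$$

In terms of the Rademacher complexity alone,

$$\mathcal E_N\le C\log^2N\left\{\sqrt{\frac VN}+\Big(\frac V{N^2}\Big)^{1/5}\right\}.\tag{2}$$

If Assumption 4 also holds, then $\mathbb E\,\mathcal R(\hat\pi^{\rm IPW})\le2\sqrt k\,L_U\,\mathcal E_N^{1/p}$.

**Proof sketch.** The full proof is in Appendix C. The objective is strongly convex in $W_1$, so the error is governed by an empirical process of Kantorovich potentials. These potentials depend on $\pi$, and we have no useful continuity estimate for that dependence.

We write the weights of $\pi$ as a point of a $\gamma$-net plus a nonnegative residual, and replace the residual by $m$ sampled units. The dual solutions of the sparsified problems come from a list of logarithmic size $H_N(\gamma)+\mathcal O(m\log N)$. On average they certify the true optimal value to accuracy $\gamma^2/m$. Duality gaps are nonnegative unit by unit, so a small average gap also bounds a variance. This lets us chain over $m=1,2,4,\dots$.

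**Interpretation.** Take $p=1$. If $V$ is bounded, as for $\Pi^{\rm lot}_K$, then (2) gives regret $\widetilde{\mathcal O}(N^{-2/5})$. For an arbitrary class,

$$(V/N^2)^{1/5}=\big(\sqrt{V/N}\big)^{2/5}\big(N^{-1/3}\big)^{3/5}\le\sqrt{V/N}+N^{-1/3}.$$

Hence the scalar Rademacher bound holds up to logarithms whenever $\mathfrak R_N(\Pi)\ge N^{-1/3}$. It also holds for deterministic classes of finite Natarajan dimension, such as $\Pi^{\rm det}_K$: there $H_N=\mathcal O(\log N)$, and letting $\gamma\to0$ in (1) gives $\widetilde{\mathcal O}(N^{-1/2})$.

## 5 Minimax Lower Bound

The second term in (2) might look like an artifact of the proof or of the estimator. The next theorem shows that it is neither.

**Theorem 8 (Minimax Lower Bound).** Let $k\ge8$, $K\ge1$, $p\in[1,\infty)$ and $\Pi=\Pi_K^{\rm lot}$. Define

$$\zeta(k,K)=\frac{2k+(k-3)/K}{5k-19}.$$

There are $M=M(k)$, $c=c(k,K,p)>0$ and a utility $U$, independent of $N$ and satisfying Assumption 4 with $L_U=1$, such that for all large $N$,

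$$\inf_{\hat\pi}\ \sup_{\mathbb P}\ \mathbb E\,\mathcal R(\hat\pi)\ \ge\ c\,N^{-\zeta(k,K)/p}.$$

The supremum is over laws satisfying Assumptions 1–3 with $f_0\equiv1/2$ and $\alpha=1/3$. The infimum is over all learners, including randomized ones and those that return stochastic policies outside $\Pi$. For $p=1$ one can take $U(\mu)=\int u\,d\mu$, with $u$ smooth and nondecreasing in each coordinate.

**Proof sketch.** The full proof is in Appendix D. The population contains $D$ groups of *voters*, on whom treatment has no effect. Each group has a small unknown bias to the left or right. The utility records whether a thin layer of the barycenter, of mass $t$, lies to the left or right. A net bias of order $t$ is enough to move it.

Each group takes part in this vote only if a *switch* elsewhere in the barycenter is set accordingly. By spreading its probability over $D$ orthogonal patterns, a lottery exerts a force of about $1/D$ on each switch. A switch has area about $1/D$, so it can control mass $t\approx D^{-2}$. An informed lottery activates exactly the groups with a rightward bias and gains about $t$.

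Biases smaller than $\sqrt{D/N}$ cannot be learned. Equating this with $D^{-2}$ gives $t\approx N^{-2/5}$. Fitting the construction into fixed dimensions costs powers of $D$ of order $1/k+1/K$.

**Interpretation.** Since $\zeta(k,K)\to2/5$ as $k,K\to\infty$, Theorems 7 and 8 show that $2/(5p)$ is exactly the best dimension-free exponent for classes of root-$N$ Rademacher complexity. For the $W_2$-Lipschitz utilities of Huang et al., it is $1/5$. For $p=1$, the regret bounds up to logarithms are as follows.

| Outcomes | $\Pi_K^{\rm det}$ | $\Pi_K^{\rm lot}$ |
|---|---|---|
| On $[0,1]$ | at most $N^{-1/2}$ | at most $N^{-1/2}$ |
| On $[0,1]^k$, $k\ge8$ | at most $N^{-1/2}$ | between $N^{-\zeta(k,K)}$ and $N^{-2/5}$ |

We have $\zeta<1/2$ whenever $16/(k-3)+2/K<1$, for example at $(k,K)=(20,35)$ or $(36,4)$. In this range, two classes with identical Rademacher complexity have polynomially different minimax regret.

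## 6 Conclusion

Distribution-valued outcomes do carry a nonparametric price in policy learning. It arises from the interaction of stochastic policies with multivariate transport. For classes of root-$N$ complexity and $W_1$-Lipschitz utilities, it lowers the worst-case regret exponent from $1/2$ to $2/5$, and no further.

Our exponents match only as the dimensions grow. The exact exponent for fixed $k$, and the smallest $k$ at which a price appears, remain open. We do not show that the dependence on $V$ in (2) is optimal. The hard instance has discrete outcomes for two thirds of the units, so the lower bound does not cover $\alpha=1$. Estimated propensities and computation are not treated.

## References

- Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*
- Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
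- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Carlier, G., Delalande, A. and Mérigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Relat. Fields*. arXiv:2209.10217.
- Huang, Y., Leung, C. H., Wu, Q. and Zhang, Z. (2026). Wasserstein policy learning for distributional outcomes. *COLT*. arXiv:2606.19117.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*.
- Kurisu, D., Zhou, Y., Otsu, T. and Müller, H.-G. (2024). Geodesic causal inference. Preprint.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
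- Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.*
- Lin, Z., Kong, D. and Wang, L. (2023). Causal inference on distribution functions. *JRSS B*.
- Manski, C. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*.
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR*.
- Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Suggala, A. and Netrapalli, P. (2020). Online non-convex learning: following the perturbed leader is optimal. *ALT*.
- Swaminathan, A. and Joachims, T. (2015). Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
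- Wan, Y., Li, Y. and Wu, X. (2026). Pessimistic risk-aware policy learning in contextual bandits. arXiv:2605.15620.

## Appendix A. Curvature and stability of barycenters

Lipschitz continuity of functions on $\mathcal P(\Omega)$ refers to $W_1$. We call $F$ *$\lambda$-strongly convex* if, for all $\mu,\nu$ and $s\in[0,1]$,

$$F((1-s)\mu+s\nu)\le(1-s)F(\mu)+sF(\nu)-\tfrac\lambda2s(1-s)W_1^2(\mu,\nu).$$

A minimizer $\mu^*$ then satisfies $F(\mu)-F(\mu^*)\ge\frac\lambda2W_1^2(\mu,\mu^*)$. Consequently, if $F'-F$ is $L$-Lipschitz and $\mu'$ minimizes $F'$, then

$$W_1(\mu',\mu^*)\le2L/\lambda.\tag{3}$$

For a function $g$ on $\Omega$, write $g(\mu)=\int g\,d\mu$. Let $\mathcal G_\rho$ be the set of $\sqrt k$-Lipschitz $g$ with $\|g\|_\infty\le2k$ and $g(\nu)\le\ell_\rho(\nu)$ for all $\nu$. This set is convex and compact, and Kantorovich duality gives $\ell_\rho(\mu)=\max_{g\in\mathcal G_\rho}g(\mu)$. In particular, $\ell_\rho$ is convex and $\sqrt k$-Lipschitz.

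**Lemma 9.** If $\rho$ is regular, then $\ell_\rho$ is $1/(kM)$-strongly convex.

*Proof.* Up to terms affine in $\mu$, $\ell_\rho(\mu)$ equals $-T(\mu)$, where

$$T(\mu)=\inf_{\psi\in C(\Omega)}\{\psi(\mu)+\mathcal K(\psi)\},\qquad\mathcal K(\psi)=\int\max_{y\in\Omega}\{\langle x,y\rangle-\psi(y)\}\,d\rho(x).$$

Fix $\psi$, an $L$-Lipschitz $g$ and $\varepsilon>0$, and put

$$\varphi_r(x)=\varepsilon\log\int_\Omega e^{(\langle x,y\rangle-\psi(y)-rg(y))/\varepsilon}\,dy .$$

With moments taken under the associated Gibbs measure,

$$\partial_r^2\varphi_r=\operatorname{Var}(g)/\varepsilon\le L^2\operatorname{tr}\operatorname{Cov}(y)/\varepsilon=L^2\Delta_x\varphi_r .$$

Each $\partial_{x_j}\varphi_r$ lies in $[0,1]$ and is nondecreasing in $x_j$. Hence $\int\Delta_x\varphi_r\,d\rho\le M\int_\Omega\Delta_x\varphi_r\,dx\le kM$. Letting $\varepsilon\to0$ shows that $r\mapsto\mathcal K(\psi+rg)-kML^2r^2/2$ is concave.

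Use $\psi+sg$ as a competitor for $T(\mu)$ and $\psi-(1-s)g$ for $T(\nu)$, and minimize over $\psi$. This gives

$$(1-s)T(\mu)+sT(\nu)\le T((1-s)\mu+s\nu)+s(1-s)\{g(\mu)-g(\nu)+kML^2/2\}.$$

Choose $L=W_1(\mu,\nu)/(kM)$ and $g$ with $g(\mu)-g(\nu)=-LW_1(\mu,\nu)$. ∎

**Lemma 10.** Let $F_0$ be continuous and let $f_1,\dots,f_m$ be independent integrable random $L$-Lipschitz functions. Suppose $\tilde F=F_0+\frac1m\sum_rf_r$ is $\lambda$-strongly convex with probability at least $1-q$. Let $\tilde\mu$ minimize $\tilde F$, and put $F=\mathbb E\tilde F$ and $e=4L^2/(\lambda m)+\sqrt kLq$. Then

$$\mathbb E\min\tilde F\ge\min F-e,\qquad\mathbb EF(\tilde\mu)\le\min F+e.$$

*Proof.* Let $\tilde\mu^{(r)}$ be the minimizer after $f_r$ is replaced by an independent copy. By (3), $W_1(\tilde\mu^{(r)},\tilde\mu)\le4L/(\lambda m)$ when $\tilde F$ is strongly convex. It is at most $\sqrt k$ otherwise. By exchangeability,

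$$\mathbb E[F(\tilde\mu)-\tilde F(\tilde\mu)]=\frac1m\sum_r\mathbb E[f_r(\tilde\mu^{(r)})-f_r(\tilde\mu)]\le e.$$

Both claims follow from $\mathbb E\tilde F(\tilde\mu)\le\min F\le\mathbb EF(\tilde\mu)$. ∎

For $\mathcal F\subset\mathbb R^n$, let $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_i\epsilon_if_i|$. The contraction principle (Ledoux and Talagrand, 1991) says that coordinatewise $L$-Lipschitz maps vanishing at zero increase this by at most a factor $2L$. Since $4xy=(x+y)^2-(x-y)^2$, coordinatewise products of sets bounded by $b$ satisfy

$$\operatorname{Rad}(\mathcal F\cdot\mathcal F')\le Cb\,(\operatorname{Rad}\mathcal F+\operatorname{Rad}\mathcal F').\tag{4}$$

## Appendix B. Proof of Proposition 6

Let $q$, $q_\pi$ and $\hat q_\pi$ be the quantile functions of $\mathcal Y$, $\mu(\pi)$ and $\hat\mu(\pi)$. On the line, $W_2$ is the $L_2$ distance between quantile functions. Thus $q_\pi=\mathbb E[w_\pi q]$ and $\mathbb P_N[w_\pi]\,\hat q_\pi=\mathbb P_N[w_\pi q]$. Since $\|\hat q_\pi\|_2\le1$ and $\mathbb Ew_\pi=1$,

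$$\|\hat q_\pi-q_\pi\|_2\le\sup_{\|u\|_2\le1}\big|(\mathbb P_N-\mathbb E)[w_\pi\langle u,q\rangle]\big|+|(\mathbb P_N-\mathbb E)w_\pi|.$$

The class $\{\langle u,\cdot\rangle:\|u\|_2\le1\}$ has Rademacher complexity at most $N^{-1/2}$. Symmetrization and (4) give the first claim. The second follows from

$$\mathcal R(\hat\pi^{\rm IPW})\le2L_U\sup_{\pi\in\Pi}W_p(\hat\mu(\pi),\mu(\pi)).\qquad∎\tag{5}$$

## Appendix C. Proof of Theorem 7

Here $\lesssim$ hides constants depending on $k,M,\alpha,\underline f$. We first give two lemmas about $n=2N$ fixed observations.

Write $\ell_i=\ell_{\mathcal Y_i}$, and $F_\omega=\frac1n\sum_i\omega_i\ell_i$ for $\omega\in[0,\infty)^n$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and set $\sigma_{N+i}=-\sigma_i$. For $f\in\mathbb R^n$, put

$$Pf=\frac1n\sum_if_i,\qquad P^\sigma f=\frac1n\sum_i\sigma_if_i,\qquad\hat P=P+P^\sigma .$$

Thus $\hat P$ averages over a random half of the observations.

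By Sion's minimax theorem, for every $\omega$ we can fix $g_i^\omega\in\mathcal G_{\mathcal Y_i}$, $i\le n$, such that

$$\frac1n\sum_i\omega_i\,g_i^\omega(\mu)\ge\min F_\omega\quad\text{for all }\mu.\tag{6}$$

**Lemma 11 (Sparse dual certificates).** Let $w=w^0+v$, where $w^0\ge0$, $0\le v_i\le\tau$, and $F_{w^0}$ is $\lambda$-strongly convex. Draw $J_1,\dots,J_m$ independently, with $\mathbb P(J_r=i)=v_i/(n\tau)$ for $1\le i\le n$ and $J_r=0$ otherwise. Define

$$\omega(J)_i=w_i^0+\frac{n\tau}m\#\{r:J_r=i\},\qquad G_i=w_i^0\,g_i^{\omega(J_1,\dots,J_m)}+v_i\,g_i^{\omega(J_1,\dots,J_{m-1},i)} .$$

Then, for every $\mu$,

$$G_i(\mu)\le w_i\ell_i(\mu),\qquad\mathbb E_J\,PG(\mu)\ge\min F_w-\frac{4k\tau^2}{\lambda m}.$$

*Proof.* The first inequality holds because $g_i^\omega\in\mathcal G_{\mathcal Y_i}$. Set $\ell_0=g_0^\omega=0$. Since $\omega(J)$ is symmetric in its arguments,

$$\mathbb E_J\frac1n\sum_iv_i\,g_i^{\omega(J_1,\dots,J_{m-1},i)}=\tau\,\mathbb E_J\,g_{J_m}^{\omega(J)}=\mathbb E_J\frac\tau m\sum_rg_{J_r}^{\omega(J)} .$$

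Together with (6), this gives

$$\mathbb E_JPG(\mu)=\mathbb E_J\frac1n\sum_i\omega(J)_i\,g_i^{\omega(J)}(\mu)\ge\mathbb E_J\min F_{\omega(J)}.$$

Now $F_{\omega(J)}=F_{w^0}+\frac1m\sum_r\tau\ell_{J_r}$ is $\lambda$-strongly convex and has mean $F_w$. Apply Lemma 10. ∎

**Lemma 12.** Let $\mathcal F\subset[-b,b]^n$ and $t>0$. With probability at least $1-4e^{-t}$, every $f\in\mathcal F$ satisfies

$$|P^\sigma f|\le C\Big(\operatorname{Rad}(\mathcal F)+\sqrt{bt\,\hat P|f|/n}+bt/n\Big),$$

where $C$ is universal.

*Proof.* We have $\mathbb E\sup_f|P^\sigma f|\le2\operatorname{Rad}(\mathcal F)$. So the set of $(\sigma_i)_{i\le N}$ on which $\sup_f|P^\sigma f|\le4\operatorname{Rad}(\mathcal F)$ has probability at least $1/2$. By the convex distance inequality (Talagrand, 1995), a uniform sign vector is within Euclidean distance $4\sqrt t$ of the convex hull of such a set, with probability at least $1-2e^{-t}$. On this event, Cauchy–Schwarz gives, for all $f$,

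$$|P^\sigma f|\le4\operatorname{Rad}(\mathcal F)+C\sqrt{bt\,P|f|/n}.$$

Apply the same bound to $\{|f|:f\in\mathcal F\}$, and use $P|f|=\hat P|f|-P^\sigma|f|$. This yields $P|f|\le C(\hat P|f|+\operatorname{Rad}(\mathcal F)+bt/n)$. Substituting into the last display proves the lemma. ∎

We now prove the theorem. Put $H=H_N(\gamma)$, $\tau=2\gamma/\underline f\le\alpha/4$, $\lambda=\alpha/(4kM)$ and $\Lambda=\log(n+1)$. We may assume $H\le n$, since otherwise (1) is trivial.

**Step I: Symmetrization.** Let $\hat\mu'(\pi)$ be computed from an independent second sample of size $N$. Assumptions 1–3 give $\mathbb E[w_\pi\mathbf 1\{\mathcal Y\text{ regular}\}]\ge\alpha$. By Lemma 9, the population objective is $\lambda$-strongly convex. By Chebyshev's inequality, so is the empirical objective of a fixed $\pi$, except with probability $\lesssim1/N$. Lemma 10 then gives $\mathbb EW_1(\hat\mu'(\pi),\mu(\pi))\lesssim N^{-1/2}$ for each $\pi$. Conditioning on the first sample, we obtain

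$$\mathcal E_N\lesssim\mathbb E\sup_\pi W_1(\hat\mu(\pi),\hat\mu'(\pi))+N^{-1/2}.$$

Let $E$ be the event that both sample averages of $w_\pi\mathbf 1\{\mathcal Y\text{ regular}\}$ are at least $\alpha/2$ for all $\pi$. Symmetrization, contraction and Markov's inequality give $\mathbb P(E^c)\lesssim\mathfrak R_N(\Pi)$. Since $W_1\le\sqrt k$, it remains to work on $E$.

Swapping the $i$-th observations of the two samples according to $\sigma_i$ preserves their joint law. Condition on the $n$ observations, and let $\mathcal W\subset[0,1/\underline f]^n$ be the set of their weight vectors as $\pi$ ranges over $\Pi$. The two empirical objectives become $F_{(1+\sigma)w}$ and $F_{(1-\sigma)w}$. By symmetry, it suffices to bound, on $E$ and uniformly in $w\in\mathcal W$,

$$s=W_1(\hat\nu,\nu),\qquad\hat\nu=\arg\min F_{(1+\sigma)w},\qquad\nu=\arg\min F_w .$$

We may assume $s\ge1/n$.

Take a $\gamma$-net of the policies, subtract $\gamma$, take positive parts and divide by the propensities. This gives at most $e^H$ vectors $w^0\ge0$ such that each $w\in\mathcal W$ satisfies $w^0\le w\le w^0+\tau$ for one of them. On $E$, the corresponding $F_{w^0}$ and $F_{(1+\sigma)w}$ are $\lambda$-strongly convex.

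**Step II: One event for all certificates.** Let $\mathcal U$ be the set of signed measures $(\mu-\mu')/W_1(\mu,\mu')$ with $W_1(\mu,\mu')\ge1/n$. For fixed $\sqrt k$-Lipschitz functions $g_1,\dots,g_n$,

$$\operatorname{Rad}\{(g_i(u))_i:u\in\mathcal U\}\lesssim\sqrt{\Lambda/n}.\tag{7}$$

To see this, put $\bar g=\frac1n\sum_i\epsilon_ig_i$, and round $\mu,\mu'$ to a grid $\Gamma$ of mesh $n^{-2}$. This gives $|\bar g(u)|\lesssim\operatorname{Lip}(\bar g|_\Gamma)+1/n$. The Lipschitz constant is a maximum of $n^{\mathcal O(k)}$ Rademacher averages with bounded coefficients, which proves (7).

Let $m_j=2^j$, and let $G^j$ be the certificate of Lemma 11 built from an index sequence $J^j$ of length $m_j$. Set $G^{-1}=0$. Fixing $w^0$, $J^j$ and $J^{j-1}$ fixes all the potentials in $G^j-G^{j-1}$. By (4) and (7), the vectors $(G^j-G^{j-1})(u)$, as $w$ and $u$ vary, then form a bounded class with Rademacher complexity

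$$\lesssim r_n:=\mathfrak R_N(\Pi)+\sqrt{\Lambda/n}.$$

There are at most $e^{H+2m_j\Lambda}$ such classes at level $j$, and none depends on $\sigma$. Apply Lemma 12 to each with $t_j=H+4m_j\Lambda$. All the resulting bounds hold simultaneously, except with probability $\mathcal O(n^{-2})$.

Fix $\sigma$ for which these bounds and $E$ hold, and fix $w$. Put $f^j=G^j(\hat\nu)-G^j(\nu)$ and $d^j=f^j-f^{j-1}$. Taking $u=(\hat\nu-\nu)/s$, and using $\hat P|d^j|\lesssim s$ for the part of $t_j$ equal to $H$, we get

$$|P^\sigma d^j|\lesssim s\Big(r_n+\sqrt{\frac Hn}\Big)+\sqrt{\frac{s\,m_j\Lambda\,\hat P|d^j|}n}+\frac{s\,m_j\Lambda}n\tag{8}$$

for all index sequences.

**Step III: Duality gaps control the increments.** Now draw the index sequences as in Lemma 11, for the levels $j\ge0$ with $m_j\le m$. Here $m\le n$ is a power of two chosen below. Define

$$R^j_i(\mu)=w_i\ell_i(\mu)-G^j_i(\mu)\ge0,\qquad e_j=\frac{4k\tau^2}{\lambda m_j},\qquad Z=\max_j\,\mathbb E_J|P^\sigma f^j| .$$

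Lemma 11 at $\nu$ gives $\mathbb E_JPR^j(\nu)\le e_j$. By nonnegativity, $\mathbb E_J\hat PR^j(\nu)\le2e_j$. Lemma 11 at $\hat\nu$, together with $PG^j(\nu)\le\min F_w$, gives $\mathbb E_JPf^j\ge-e_j$.

Strong convexity of $F_{(1+\sigma)w}$ yields

$$-\tfrac\lambda2s^2\ge F_{(1+\sigma)w}(\hat\nu)-F_{(1+\sigma)w}(\nu)=Pf^j+P^\sigma f^j+\hat PR^j(\hat\nu)-\hat PR^j(\nu).$$

Taking expectations over the index sequences,

$$\tfrac\lambda2s^2+\mathbb E_J\hat PR^j(\hat\nu)\le3e_j+Z.\tag{9}$$

For $j\ge1$ we have $d^j=R^{j-1}(\hat\nu)-R^j(\hat\nu)-R^{j-1}(\nu)+R^j(\nu)$. Therefore

$$\mathbb E_J\hat P|d^j|\lesssim\tau^2/m_j+Z.\tag{10}$$

**Step IV: Chaining.** Sum (8) over the $\mathcal O(\Lambda)$ levels. Use Jensen's inequality and (10) for $j\ge1$, and $\hat P|d^0|\lesssim s$ for $j=0$. This gives

$$Z\lesssim\Lambda s\Big(r_n+\sqrt{\frac Hn}\Big)+\Lambda\sqrt{\frac{s\Lambda\tau^2}n}+\sqrt{\frac{s\,m\Lambda Z}n}+\frac{s\,m\Lambda}n .$$

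By Young's inequality, the third term can be absorbed into the left side and the fourth term. At the last level, (9) gives $s^2\lesssim\tau^2/m+Z$. Solving for $s$,

$$s\lesssim\Lambda\Big(r_n+\sqrt{\frac Hn}\Big)+\Lambda\Big(\frac{\tau^2}n\Big)^{1/3}+\frac{m\Lambda}n+\frac\tau{\sqrt m}.$$

Choosing $m\asymp\max\{1,(\tau n)^{2/3}\}$ proves (1).

**Final combination.** We pass from entropy to Rademacher complexity as in Srebro, Sridharan and Tewari (2010). Suppose $d\le N$ context–action pairs are shattered by $\Pi$ with margin $\gamma/4$. Repeating each $\lfloor N/d\rfloor$ times and applying Khintchine's inequality gives $\mathfrak R_N(\Pi)\gtrsim\gamma\sqrt{d/N}$. Hence, on any $2N$ points, the fat-shattering dimension at this margin is $\lesssim V/\gamma^2$.

A $[0,1]$-valued class on $n$ points with $(\gamma/4)$-fat-shattering dimension $d$ has $\ell_\infty$ entropy $\mathcal O((1+d)\log^2(n/\gamma))$ at radius $\gamma$ (Alon et al., 1997). Thus $H_N(\gamma)\lesssim V\gamma^{-2}\log^2(N/\gamma)$. Taking

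$$\gamma=\min\{\alpha\underline f/8,\ V^{3/10}N^{-1/10}\}$$

in (1) proves (2). The regret bound follows from (5), $W_p\le\sqrt k\,W_1^{1/p}$ and Jensen's inequality. ∎

## Appendix D. Proof of Theorem 8

We work in $[-2,2]^k$; rescaling to $[0,1]^k$ changes only constants. Write $z=(z_1,z_2,z_\perp)\in\mathbb R\times\mathbb R\times\mathbb R^{k-2}$, and let $e_1,e_2$ be the first two basis vectors. Let $Q$ be a large integer and $D=Q^K$. Implied constants depend only on $k,K,p$, and $o(\cdot)$ refers to $Q\to\infty$.

### Step I: The hard instances

**Scales.** Choose unit vectors $n_1,\dots,n_D$ in the $z_\perp$ coordinates, with pairwise distances at least $h=c_kD^{-1/(k-3)}$. For a small constant $c'$ and a large constant $C_0$, set

$$\delta=c'h^2,\quad\eta=48\delta,\quad\theta_0=\frac\eta{64},\quad\bar\theta=\frac{\theta_0}{4KQD},\quad\varepsilon=\frac{\eta\bar\theta D}{10},\quad\beta=\frac{C_0}{D^2}.$$

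Let $t=18\delta^2\bar\theta\,v_h$, where $v_h$ is the volume of a $(k-3)$-dimensional ball of radius $h/8$. Then

$$\delta\asymp D^{-2/(k-3)},\qquad\varepsilon\asymp\frac{\delta^2}Q,\qquad t\asymp\frac{\delta^3}{QD^2},\qquad\beta\varepsilon\delta\asymp C_0t.\tag{11}$$

**Regions.** Put $c_i=n_i$ for $1\le i\le D$, $c_0=e_1/2$ and $c_*=(1+24\delta)e_1$. Define the *switches* $\Omega_i$, the *ballot* $\Omega_0$ and the *relay* $\Omega_*$ by

$$\begin{aligned}
\Omega_i&=c_i+\{z:|z_1|\le\delta,\ |z_2|\le1,\ |\langle n_i,z\rangle|\le24\delta,\ |z_\perp-\langle n_i,z\rangle n_i|\le h/8\},\\
\Omega_0&=c_0+\{z:|z_1|\le0.01,\ |z_2|\le1,\ |z_\perp|\le0.01\},\\
\Omega_*&=c_*+\{z:|z_1|\le\delta,\ |z_2|\le1,\ |z_\perp|\le\delta\}.
\end{aligned}$$

All centers have second coordinate zero. It follows that, for $z\in\Omega_j$ and $l\ne j$,

$$\tfrac12|z-c_l|^2-\tfrac12|z-c_j|^2\ge\begin{cases}h^2/4,&1\le j\le D,\\0.11,&j\in\{0,*\}.\end{cases}\tag{12}$$

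**Contexts.** Let $X$ be uniform on $\{0,\dots,2Q\}^K/(2Q+1)$, and let $A$ be an independent fair coin. Enumerate $\{1,\dots,Q\}^K$ as $\omega_1,\dots,\omega_D$, and put $\chi_i(x)=\sin(2\pi\langle\omega_i,x\rangle)$. Then $\mathbb E[\chi_i\chi_j]=\frac12\mathbf 1\{i=j\}$.

**Outcomes.** Fix $\kappa\in\{\pm1\}^D$. Independently of $(X,A)$, a unit is of one of three kinds, each with probability $1/3$.

- An *anchor* has the same outcome $\rho$ under both actions. The measure $\rho$ has density $1$ on the switches, mass $t$ spread uniformly on the relay, and the remaining mass spread uniformly on the ballot.
- A *controller* with context $x$ and action $a$ has a discrete outcome. It puts mass $t$ on $c_*$, and mass $\rho(\Omega_j)-t$ on $c_j$ for $0\le j\le D$. These are its *base atoms*. It also puts mass $t$ on each of the *raised atoms*
$$c_0+e_1/10,\qquad c_i+\eta\big(e_1+\theta_0(2a-1)\chi_i(x)\,n_i\big),\quad1\le i\le D.$$
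- A *voter* has type $(i,\pm)$ with probability $\lambda_{i,\pm}=(1\pm\beta\kappa_i)/(2D)$. Under both actions, its outcome puts mass $t$ on the *selector* $\varepsilon(e_1+n_i)$, mass $t$ on the *vote* $\varepsilon\delta(e_1\pm e_2/100)$, and the rest on $0$.

The switches have total volume $\mathcal O(\delta^2)$. The relay has volume $\asymp\delta^{k-1}\asymp\delta^2/D^2$, which exceeds $t$ for large $Q$. Hence the density of $\rho$ is bounded above everywhere, and below on the ballot, by positive constants depending only on $k$. Assumptions 1–3 hold with $\alpha=1/3$.

Write $\mu_\kappa(\pi)$ for the barycenter, and $\mu_0(\pi)$ for the barycenter when all $\kappa_i$ are replaced by $0$.

**Utility.** Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[1.08,1.12]$ and vanishes outside $[1.05,1.2]$. Put

$$u(y)=\vartheta(3y_1)\,y_2,\qquad U(\mu)=\|u_+\|_{L_p(\mu)}-\|u_-\|_{L_p(\mu)},$$

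where $u_\pm$ are the positive and negative parts of $u$. By Minkowski's inequality, $U$ is $W_p$-Lipschitz. We normalize its constant at the end.

### Step II: The barycenter under an informed lottery

Let $I=\{i:\kappa_i=1\}$. We construct $\pi_\kappa\in\Pi_K^{\rm lot}$ such that

$$U(\mu_\kappa(\pi_\kappa))\ge\begin{cases}t^{1/p}/6,&\text{if }|I|\ge D/4,\\-t^{1/p},&\text{always.}\end{cases}\tag{13}$$

**(a) The lottery.** Draw $r\in[0,KQ]$ with density $|2\pi\cos(2\pi r)|/(4KQ)$. If $\cos(2\pi r)>0$, treat when $\langle\omega_i,x\rangle\ge r$. Otherwise, treat when $\langle\omega_i,x\rangle\le r$. The treatment probability is $\frac12+\chi_i(x)/(4KQ)$, and reversing the inequalities changes the sign of $\chi_i$. Averaging over $i$ shows that

$$\pi_\kappa(1|x)=\frac12-\frac1{4KQD}\sum_i\kappa_i\chi_i(x)$$

belongs to $\Pi^{\rm lot}_K$. Under this policy, the average position of the $j$-th raised atom is $c_j+\Delta_j$, where

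$$\Delta_0=e_1/10,\qquad\Delta_i=\eta(e_1-\kappa_i\bar\theta\,n_i).$$

The *mean controller* is the controller outcome with its atoms at these average positions.

**(b) Merging the controllers.** Index controller types by $\iota=(x,a)$, with weights $\lambda_\iota=\mathbb P(X=x)\pi_\kappa(a|x)$. Index voter types by $v$. Consider couplings of random vectors $Z\sim\rho$, $Z_\iota$ and $Z_v$ having the corresponding outcome laws, and put

$$H=\sum_v\lambda_vZ_v,\qquad S=Z+\sum_\iota\lambda_\iota Z_\iota+H.$$

If a coupling maximizes $\mathbb E|S|^2$, then the law of $S/3$ is the barycenter. This is the multi-marginal formulation of Agueh and Carlier (2011). It follows by gluing optimal plans, since a weighted sum of squared distances is minimized at the weighted mean.

We claim that all controllers can be replaced by the mean controller. Suppose controller $\iota$ uses the atom with label $L_\iota$. Write its atom with label $l$ as $\bar C_l+b_{\iota,l}$, where $\bar C_l$ is the mean atom. Then $\sum_\iota\lambda_\iota b_{\iota,l}=0$ and $|b_{\iota,l}|\le2\eta\theta_0$.

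Put $q=\sum_{\iota,\iota'}\lambda_\iota\lambda_{\iota'}\mathbf 1\{L_\iota\ne L_{\iota'}\}$. The vector

$$b=\sum_\iota\lambda_\iota b_{\iota,L_\iota}=\sum_{\iota,\iota'}\lambda_\iota\lambda_{\iota'}(b_{\iota,L_\iota}-b_{\iota,L_{\iota'}})$$

has norm at most $4\eta\theta_0q$. The mean atoms are at least $\eta$ apart, and $|S|,|S-b|\le4$. The variance identity therefore gives

$$\sum_\iota\lambda_\iota|Z+\bar C_{L_\iota}+H|^2\ge|S-b|^2+\tfrac12\eta^2q\ge|S|^2-32\eta\theta_0q+\tfrac12\eta^2q=|S|^2 .$$

Each $\bar C_{L_\iota}$ has the law of the mean controller, and equality holds when all labels agree. It thus suffices to maximize $\mathbb E|Z+C+H|^2$, where $C$ has that law.

**(c) Prices for the voters.** We will price every atom and exhibit a coupling that, for almost every value of $Z$, maximizes $\frac12|Z+C+H|^2$ minus the total price. The expected total price depends only on the marginals, so such a coupling is optimal.

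For a voter $v=(i,\pm)$, let $\mathsf p_v$ equal $0$ at the origin, $\varepsilon T_i$ at the selector and $\varepsilon\delta T_i'$ at the vote, where

$$(T_i,T_i')=\begin{cases}(2+42\delta,\ 1.05),&i\in I,\\(2+54\delta,\ 1.5),&i\notin I.\end{cases}$$

With the maximum taken over all choices of voter atoms, define

$$\Psi(y)=\max\Big\{\langle y,H\rangle+\tfrac12|H|^2-\sum_v\lambda_v\mathsf p_v(Z_v)\Big\}.$$

On bounded sets, $0\le\Psi\lesssim\varepsilon$. At a maximizer, put $S=y+H$. By convexity of the square, each voter must use an atom with the largest surplus $\langle S,Z_v\rangle-\mathsf p_v(Z_v)$. The three surpluses are

$$0,\qquad\varepsilon\big(\langle e_1+n_i,S\rangle-T_i\big),\qquad\varepsilon\delta\big(\langle e_1\pm e_2/100,S\rangle-T'_i\big).$$

Take $y=z+C$, where $C$ is an atom belonging to the region that contains $z$. Write $\xi_i=\langle n_i,z-c_i\rangle$. Since $|H|$ and $\eta\bar\theta$ are $o(\delta)$, we have the following bounds.

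| Region of $z$ | Atom $C$ | $\langle e_1+n_i,S\rangle$ | $\langle e_1\pm e_2/100,S\rangle$ |
|---|---|---|---|
| Switch $j\ne i$ | either | below $2$ | at most $0.02$ |
| Switch $i$ | base | at most $2+26\delta$ | at most $0.02$ |
| Switch $i$ | raised | within $2\delta$ of $2+48\delta+\xi_i$ | at most $0.02$ |
| Ballot | base | at most $1.2$ | within $0.03$ of $1$ |
| Ballot | raised | at most $1.2$ | within $0.03$ of $1.1$ |
| Relay | base | within $3\delta$ of $2+48\delta$ | within $0.02$ of $2$ |

For the first row, put $d=|n_i-n_j|\ge h$. The inner product is at most $2-d^2+dh/8+\mathcal O(\delta)$, which is below $2$ when $c'$ is small.

The table determines the voters' choices:

1. With the base atom of a switch or of the ballot, every voter chooses $0$. Hence $\Psi=0$ there.
2. With the raised atom of the ballot, voters with $i\in I$ choose their vote, and the others choose $0$.
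3. On the relay, voters with $i\notin I$ choose their vote. Voters with $i\in I$ choose their selector, whose surplus is at least $3\varepsilon\delta$, against at most $\varepsilon\delta$ for the vote.
4. With the raised atom of switch $i$, only voters $(i,\pm)$ can leave $0$, and only for their selector. They do so if $i\notin I$ and $\xi_i>12\delta$. They do not if $i\in I$ and $\xi_i<-12\delta$.

**(d) Prices for the controller.** For $0\le j\le D$, put

$$\phi_j(z)=\langle z+c_j,\Delta_j\rangle+\tfrac12|\Delta_j|^2+\Psi(z+c_j+\Delta_j).$$

Choose $\Sigma_j\subset\Omega_j$ with $\rho(\Sigma_j)=t$, and a number $\tau_j$, such that $\phi_j\ge\tau_j$ on $\Sigma_j$ and $\phi_j\le\tau_j$ on $\Omega_j\setminus\Sigma_j$.

Price each base atom $c_l$ at $|c_l|^2$, and each raised atom at $|c_l|^2+\tau_l$. After optimizing over the voters, the value of an atom of region $l$ at $z$ is

$$|z|^2-\tfrac12|z-c_l|^2+\begin{cases}\Psi(z+c_l)&\text{(base)},\\\phi_l(z)-\tau_l&\text{(raised)}.\end{cases}$$

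The last term is nonnegative for base atoms. It is $\mathcal O(\delta)$, with an absolute constant, for every atom except the raised atom of the ballot. For that atom it is at most $(z_1-0.49)/10+o(1)$, which is negative on the switches and below $0.06$ on the relay.

By (12), with $c'$ small, an optimal atom therefore belongs to the region containing $z$. By choice 1, it is optimal to use the raised atom on $\Sigma_j$ and the base atom elsewhere. This assignment gives $C$ the correct law.

**(e) The switches are set correctly.** On $\Omega_i$, put $\xi=-\kappa_i\xi_i$. Then

$$\phi_i(z)=\text{const}+\eta(z_1+\bar\theta\xi)+\Psi(z+c_i+\Delta_i).$$

By choice 4, the last term is a maximum of affine functions whose gradients are $\lambda\varepsilon(e_1+n_i)$ with $0\le\lambda\le1/D$. Its oscillation on $\Omega_i$ is at most $50\delta\varepsilon/D=5\eta\delta\bar\theta$.

The subset $\{\xi\ge21\delta,\ z_1\ge\delta-3\delta\bar\theta\}$ of $\Omega_i$ has mass exactly $t$. On it, $z_1+\bar\theta\xi\ge\delta+18\delta\bar\theta$. On $\{\xi\le12\delta\}$, the same quantity is at most $\delta+12\delta\bar\theta$. So $\phi_i$ is strictly larger on the first set than on the second, and

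$$\Sigma_i\subset\{-\kappa_i\xi_i>12\delta\}\quad\text{up to a null set}.$$

By choices 1–4, a voter with $i\in I$ uses its selector exactly on $\Omega_*$ and its vote exactly on $\Sigma_0$. A voter with $i\notin I$ uses its selector exactly on $\Sigma_i$ and its vote exactly on $\Omega_*$. Each of these sets has mass $t$. All marginals are thus correct, and the coupling is optimal.

**(f) The result of the vote.** With the raised atom of the ballot, choice 2 gives

$$H=\varepsilon\delta\,\frac{|I|}D\Big(e_1+\frac\beta{100}e_2\Big).$$

So on $\Omega_0$, $\phi_0$ is an increasing affine function of $z_1+fz_2$ for some $f\ge0$. If $|I|\ge D/4$, then $f\asymp\beta\varepsilon\delta\asymp C_0t$.

In that case, the subset $\{z_2\ge3/4,\ z_1\ge0.51-f/8\}$ of $\Omega_0$ has mass at least $t$, provided $C_0$ is large. On it, $\phi_0$ is larger than anywhere on $\{z_2\le1/2\}$. Hence $\Sigma_0\subset\{z_2>1/2\}$ up to a null set. We now fix $C_0$.

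For $Z\notin\Sigma_0$ we have $S_1\notin[1.05,1.2]$, so $u(S/3)=0$. For $Z\in\Sigma_0$ we have $u(S/3)=S_2/3$. This is always at most $1$ in absolute value, and it exceeds $1/6$ when $|I|\ge D/4$. This proves (13).

### Step III: The utility of a learned policy

Fix any stochastic policy $\pi$. Its barycenter objective has the form

$$F_{\kappa}=F_{0}+\frac\beta{6D}\sum_i\kappa_i(\ell_{i,+}-\ell_{i,-}),$$

where $\ell_{i,\pm}$ is the loss of voter $(i,\pm)$. Because of the anchor, Lemma 9 makes $F_\kappa$ and $F_0$ strongly convex with a constant depending only on $k$.

The objective $F_0$ is invariant under the reflection $z_2\mapsto-z_2$. So is its unique minimizer, and therefore $U(\mu_0(\pi))=0$.

If a measure is supported in a ball of radius $r$ about the origin, its maximal correlation with $\mu$ is $r$-Lipschitz in $\mu$, by gluing. The second moment of $\mu$ cancels in $\ell_{i,+}-\ell_{i,-}$, so this difference is $\mathcal O(\varepsilon)$-Lipschitz. Inequality (3) and Lemma 10 now give

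$$W_1(\mu_\kappa(\pi),\mu_{\kappa'}(\pi))\lesssim\beta\varepsilon\,\frac{\|\kappa-\kappa'\|_1}D,\qquad\mathbb E_{\kappa'}W_1(\mu_{\kappa'}(\pi),\mu_0(\pi))\lesssim\frac{\beta\varepsilon}{\sqrt D},\tag{14}$$

where $\kappa'$ is uniform on $\{\pm1\}^D$ in the second bound.

Draw $\kappa$ uniformly, and let $N_{i,\pm}$ count the sampled voters of type $(i,\pm)$. Given the data, the $\kappa_i$ are independent, with means

$$\bar\kappa_i=\tanh\big((N_{i,+}-N_{i,-})\operatorname{artanh}\beta\big).$$

If $\beta\sqrt{N/D}\le1$, then

$$\mathbb E|\bar\kappa_i|\le2\beta\big(\sqrt{N/D}+\beta N/D\big)\le4\beta\sqrt{N/D}.$$

Condition on the data and on the learner's randomness, which fixes $\hat\pi$. Couple $\kappa$ to a uniform $\kappa'$ so that the conditional mean of $|\kappa_i-\kappa_i'|$ is $|\bar\kappa_i|$. By (14) and (11),

$$\mathbb E\,W_1(\mu_\kappa(\hat\pi),\mu_0(\hat\pi))\lesssim\frac t\delta\Big(\sqrt N\,D^{-5/2}+D^{-1/2}\Big).\tag{15}$$

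### Final combination

Let $Q$ be the smallest integer with $\delta^2D^5\ge C_1N$, for a large constant $C_1$. Then $\beta\sqrt{N/D}=o(1)$. Since $k\ge8$, we also have $D^{-1/2}=o(\delta)$. Thus (15) is at most $(CC_1^{-1/2}+o(1))\,t$.

Use $U(\mu_0(\hat\pi))=0$, $W_p\lesssim W_1^{1/p}$ and Jensen's inequality. For $C_1$ and $N$ large, they give

$$\mathbb E\,U(\mu_\kappa(\hat\pi))\le t^{1/p}/24.$$

Hoeffding's inequality gives $\mathbb P(|I|<D/4)\le e^{-D/8}$, so (13) yields $\mathbb E\,U(\mu_\kappa(\pi_\kappa))\ge t^{1/p}/12$. The regret averaged over $\kappa$ is therefore at least $t^{1/p}/24$. By (11),

$$N\asymp D^{5-4/(k-3)},\qquad t\asymp D^{-2-6/(k-3)-1/K}\asymp N^{-\zeta(k,K)} .$$

For $p=1$ we have $U(\mu)=\int u\,d\mu$. The mean of a barycenter is the average of the outcome means, and its first two coordinates do not depend on the policy. Adding a large multiple of $y_1+y_2$ to $u$ therefore makes $u$ nondecreasing in each coordinate without changing any regret.

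Dividing $U$ by its Lipschitz constant completes the proof. ∎
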